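# The Price of Being Flexible in Distributed Computation with Privately Known Data Placement

Claude

*Autonomous unpublished manuscript*

*Abstract*—Song, Srinivasavaradhan and Fragouli showed that, when $n$ nodes observe each message with probability $p$, choosing which node computes each of $K$ two-input functions removes all communication once $p\gg\sqrt{\log K/n}$. That choice uses knowledge of the entire placement. We let each node know only its own data, and count every broadcast bit. We assume that messages are independent and uniform in $\mathbb F_q$, that each is used by boundedly many functions, that a computing node recovers both of its inputs, and that $p\to0$, $q\to\infty$ and $np\gg\log K$. Above the threshold, we determine the optimal cost over all interactive, nonlinear protocols up to $o(K\log(1/p))$. Communication disappears only when $n$ reaches about $K\ln K$. For $n=o(K\log K)$, a message used by $d$ functions costs $\min\{d\log(1/p),\log(q/p)\}$ bits. If also $q\le p^{-2}$, we determine the optimal cost for $np^2\to0$ and for fixed assignments. In all these cases uncoded protocols are asymptotically optimal.

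## I. INTRODUCTION

Nodes that collect their own data, such as mobile sensors, cannot choose what they store. They can still choose what they compute. Song, Srinivasavaradhan and Fragouli [1] studied this freedom for $K$ functions of two messages each, when each of $n\ge 2K$ nodes holds each message with probability $p$. They found a threshold at $p=\sqrt{\log K/n}$. Above it, functions can be matched to nodes that already hold their inputs, so nothing is transmitted. Below it, their Theorem 2 states that linear coding saves at most a constant factor over uncoded transmission.

Finding the matching, however, requires knowing who holds what. If the data were collected separately and at random, this knowledge starts out spread over the nodes and has to cross the same channel as the data. In this paper we ask how much of the benefit of flexibility can be retained when this communication is counted.

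Two simple actions are available. A node can broadcast a message, at a cost of about $\log(1/p)$ bits to say which one and $\log q$ bits for its value. A node can also volunteer for a function, at a cost of about $\log(1/p)$ bits for each input that has not been broadcast. A message $j$ used by $d_j$ functions can be handled either way, for a total of

$$\sum_{j}\min\{d_j\log(1/p),\ \log(q/p)\}\tag{1}$$

bits. Our main result is that no protocol does asymptotically better, however it interleaves coordination, coding and interaction. This holds for $n=o(K\log K)$ under the assumptions of Section II, which include $p\to0$, $q\to\infty$ and recovery of both inputs. Above the threshold, (1) is achievable. With more nodes, about $n/\ln K$ functions can be left to chance, and we determine this trade-off too.

As an example, let $K$ users sit on a ring, each to be compared with its two neighbors. Take $n=2K$ and $p=K^{-1/3}$, well above the threshold. If the placement is public, no communication is needed. If it is private, and $q\to\infty$ with $q\le K^{1/3}$, then $(1+o(1))K\log(q/p)$ bits are needed. This is the cost of broadcasting every message, so flexibility brings no first-order gain.

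Section II describes the model. Section III treats flexible assignments, Section IV compares them with fixed ones, and Section V discusses earlier work. The main lower bound is proved in Appendix A.

## II. PROBLEM FORMULATION

We write $[y]=\{1,\dots,y\}$ and take $\log$ to base 2.

There are $n$ nodes and $m$ messages $b=(b_1,\dots,b_m)$, independent and uniform in $\mathbb F_q$. Node $i$ holds the messages in $S_i\subseteq[m]$. The events $j\in S_i$ have probability $p$ and are independent of each other and of $b$. There are $K\le n/2$ functions, and function $k$ has a publicly known pair of inputs $e_k\subseteq[m]$. Node $i$ *covers* $k$ if $e_k\subseteq S_i$.

For $F\subseteq[K]$, let $d_j(F)$ be the number of $k\in F$ with $j\in e_k$, and let $d_j=d_j([K])$. As in [1], $1\le d_j\le\Delta$ for a constant $\Delta$, so $2K/\Delta\le m\le 2K$. We set

$$\lambda=\log(1/p),\qquad \ell=\log q,\qquad \gamma=\frac{n}{K\ln K}.$$

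Throughout the paper, $K\to\infty$ and

$$p\to0,\qquad q\to\infty,\qquad np/\ln K\to\infty.\tag{2}$$

The first two limits may be arbitrarily slow. The third keeps $p$ above the outage threshold of [1], below which some message is held by nobody.

Node $i$ initially knows only $(S_i,b_{S_i})$. A *protocol* broadcasts one bit at a time. The bits sent so far determine whether the protocol has ended and, if not, who speaks next. The speaker may send any function of its input and the earlier bits. Public and private coins are allowed. The *cost* $B$ is the expected length of the transcript $\Pi$.

At the end, each node either stays idle, or *claims* one function $k$ and outputs a value for $b_{e_k}$. The protocol *succeeds* if every function is claimed at least once and no output is wrong. Recovery of the inputs is also the requirement in [1, Appendix A]. It is necessary if the protocol is to work for arbitrary functions.

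**Definition 1.** *A sequence of protocols is reliable if it succeeds with probability $1-o(1)$. The optimal cost is $C+o(K\lambda)$ if some reliable sequence has cost at most $C+o(K\lambda)$ and every reliable sequence has cost at least $C-o(K\lambda)$.*

For $F\subseteq[K]$ and $Z\subseteq[m]$, define

$$C(F,Z)=(\lambda+\ell)|Z|+\lambda\sum_{k\in F}|e_k\setminus Z|,$$

$$\Phi(F)=\min_Z C(F,Z)=\sum_j\min\{d_j(F)\lambda,\ \lambda+\ell\}.$$

Thus $C(F,Z)$ is the nominal cost of broadcasting $Z$ and finding volunteers for $F$, and $\Phi([K])$ is (1).

In lower bounds we assume that the protocol is deterministic. Indeed, by Markov's inequality, if the failure probability is at most $\eta$, the coins can be fixed so that the cost is at most $(1+\sqrt\eta)B$ and the failure probability at most $3\sqrt\eta$. We use the standard *rectangle property*: given $b$, the placements that produce a given transcript prefix form a product set over the nodes.

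## III. FLEXIBLE FUNCTION ASSIGNMENT

We first state the result above the threshold. Achievability comes from Lemmas 1 and 2, and the converse from Lemmas 3 and 4.

**Theorem 1.** *Assume (2) and $np^2/\ln K\to\infty$. The optimal cost is*

$$\min_{F:\ |F|\ge(1-\gamma)K}\Phi(F)+o(K\lambda).$$

*In particular, for any fixed $\delta>0$:*

- *if $n=o(K\ln K)$, the optimal cost is $(1+o(1))\sum_j\min\{d_j\lambda,\lambda+\ell\}$;*
- *if $n\le(1-\delta)K\ln K$, it is $\Theta(K\lambda)$;*
- *if $n\ge(1+\delta)K\ln K$, no communication is needed.*

*The lower bounds hold without the assumption on $np^2$.*

### A. Uncoded Protocols

Call a node *fresh* if it has not yet been polled or assigned a function.

**Lemma 1.** *Let $n=O(K\ln K)$, and let $F$ and $Z$ be given. Suppose that one of the following holds:*

*(a) $Z$ meets $e_k$ for all $k\in F$;*

*(b) $np^2/\ln K\to\infty$;*

*(c) $np^2\to\infty$ and $\ell=O(\lambda)$.*

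*Then there is a protocol of cost at most $C(F,Z)+o(K\lambda)$ that, with probability $1-o(1)$, uses at most $K+o(n)$ nodes and has every function in $F$ claimed correctly.*

*Proof.* To broadcast $Z$, poll $t=\lceil 2\ln m/p\rceil=o(n)$ nodes. Each names the subset that it holds of the unsent part of $Z$, using a Shannon code, and then sends the values. Some message remains unsent with probability at most $m(1-p)^t\le1/m$. A message stays on the list for at most $1/p$ turns on average, and the binary entropy of $p$ is at most $p(\lambda+2)$. Hence this phase costs at most $|Z|(\lambda+\ell+3)+t$.

Functions of $F$ with $e_k\subseteq Z$ are given to fresh nodes at no cost. For each $r\in\{1,2\}$, list the functions $k\in F$ with $|e_k\setminus Z|=r$, and poll fresh nodes. A polled node uses one bit to say whether it holds $e_k\setminus Z$ for some listed $k$. If so, it takes the first such $k$ off the list and announces its position $x$, using at most $\log x+2\log(1+\log x)+1$ bits [2].

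Any $v$ of the sets $e_k\setminus Z$ include $v/(2\Delta)$ disjoint ones. A fresh node therefore holds none of them with probability at most $e^{-v/\tau}$, where $\tau=2\Delta p^{-r}$. Given that the node takes a function, $\mathbb E x=O(\tau)$. This is immediate if the list has at most $\tau$ entries, and otherwise the conditioning event has probability at least $1-1/e$. By Jensen's inequality, each assignment costs at most $r\lambda+O(\log\lambda)$.

While $v$ functions remain, the expected number of nodes that decline is at most $1/(e^{v/\tau}-1)\le\tau/v$. The total is $O(p^{-r}\ln K)$. This is $o(n)$ for $r=1$, and for $r=2$ under (b). Under (a), the list for $r=2$ is empty.

Under (c), let $\delta=\max\{1/\ln K,(np^2)^{-1/2}\}$, and stop the list for $r=2$ when at most $\delta K$ functions remain. On average at most $\tau/\delta=o(n)$ nodes decline. Broadcast the inputs of the remaining functions as in the first phase, at cost $O(\delta K\lambda)+t$, and give these functions to fresh nodes.

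The bound on the number of nodes follows from Markov's inequality; the protocol stops if it runs out of nodes. Finally, $t$ and the expected number of declining nodes are both $o(n)$ and $O(p^{-2}\ln K)$. They are therefore $o(K\lambda)$: use the first estimate if $p\le K^{-1/4}$ and the second otherwise. □

**Lemma 2.** *Let $U\subseteq[K]$. Suppose that each of $n'$ fresh nodes claims a uniformly random function among those in $U$ that it covers, if there is one. Then each $k\in U$ is unclaimed with probability at most*

$$\exp\Big(-\frac{n'}{|U|+2\Delta p^{-2}}\Big).$$

*Proof.* Given that a node covers $k$, it covers at most $2\Delta+|U|p^2$ functions of $U$ on average. By Jensen's inequality, it claims $k$ with probability at least $p^2/(2\Delta+|U|p^2)$. The nodes act independently. □

### B. Lower Bound for All Protocols

A protocol need not announce its assignment. We first show that, unless there are many spare nodes, the data and the transcript nearly determine one.

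**Lemma 3.** *Let $\gamma\le1$ and fix $0<\beta\le1/2$. For a reliable deterministic protocol, there are a random set $F\subseteq[K]$, empty when the protocol fails, and nodes $\iota(k)$ that claim $k$ for each $k\in F$, such that*

$$\mathbb E\big((1-\gamma)K-|F|\big)_+\le(5\beta+o(1))K,\qquad H(F,\iota\mid b,\Pi)=O(K/\beta).$$

*Proof.* Condition on $(b,\Pi)$. By the rectangle property, the claims of different nodes are independent. Let $\alpha_{ik}$ be the probability that $i$ claims $k$, and call $i$ *heavy* for $k$ if $\alpha_{ik}\ge\beta$. On success, let $F$ consist of the functions claimed by a heavy node, and let $\iota(k)$ be the first such node.

The rank of the first claimant among the heavy nodes exceeds $r$ with probability at most $(1-\beta)^r$. Writing these ranks in unary, with rank 0 if there is no such claimant and one extra bit for success, proves the entropy bound.

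Let $U$ be the set of functions that have no heavy claimant with probability at least $\beta$. Let $Y$ count the unclaimed functions in $U$. We have $1-\alpha\ge e^{-\alpha/(1-\beta)}$ for $\alpha<\beta$, and $\sum_{i,k}\alpha_{ik}\le n$. Convexity gives, for nonempty $U$,

$$\mathbb EY\ge\beta|U|\exp\Big(-\frac{n}{(1-\beta)|U|}\Big).$$

If $|U|\ge(\gamma+\beta)K/(1-\beta)$, this is at least $\beta^2K^{\beta/(1+\beta)}$. Since $1-\alpha_{ik}-\alpha_{ik'}\le(1-\alpha_{ik})(1-\alpha_{ik'})$, the events counted by $Y$ have nonpositive covariances. Chebyshev's inequality then gives $\Pr\{Y=0\}\le1/\mathbb EY=o(1)$.

Now remove the conditioning. With probability $1-o(1)$, the protocol succeeds and $|U|<(\gamma+\beta)K/(1-\beta)\le(\gamma+4\beta)K$. Outside $U$, at most $\beta K$ functions on average lack a heavy claimant. □

The next lemma is the core of the paper.

**Lemma 4.** *Let $F,\iota$ be as in Lemma 3, and let $Z_0=\bigcup_{k\in F}(e_k\setminus S_{\iota(k)})$ be the set of messages that some assigned node needs and does not hold.*

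*(i) We have $B\ge\mathbb E\,\Phi(F)-o(K\lambda)$.*

*(ii) If $\ell\le2\lambda$, then $B\ge\mathbb E\min_{Z\supseteq Z_0}C(F,Z)-o(K\lambda)$.*

*(iii) If $\ell/\lambda\to\infty$ and $\mathbb E|Z_0|=\Omega(K)$, then $B=\omega(K\lambda)$.*

The difficulty is that a node holds about $pm$ messages. It might use all of them to encode and decode without ever naming them. The proof has two steps. First, we convert the protocol into an approximate protocol for a bounded number of groups of nodes, whose placement is public. Apart from a small common set, each message available to a group is paid for by $\lambda$ bits of the original transcript. Second, we apply a converse for data exchange to these groups. The details are in Appendix A.

*Proof of Theorem 1.* The lower bound is trivial if $\gamma\ge1$. Otherwise, adding one function to $F$ raises $\Phi(F)$ by at most $2\lambda$. Lemmas 3 and 4(i) therefore give the lower bound up to $(10\beta+o(1))K\lambda$, and $\beta$ is arbitrary.

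For the upper bound, fix $\delta>0$. If $\gamma\ge1+\delta$, apply Lemma 2 with $U=[K]$ and take a union bound. No bits are sent.

If $\gamma<1+\delta$, take a minimizing $F$ and add $\lceil\delta K\rceil$ functions to it, or all remaining functions if there are fewer. Serve this set by Lemma 1(b), with the best $Z$. If its complement $U$ is nonempty, then $|U|\le(\gamma-\delta)K\le n/((1+\delta)\ln K)$. In that case $\gamma\ge\delta$, so $(1-o(1))n$ nodes are still fresh. By Lemma 2, each function in $U$ is unclaimed with probability at most $K^{-1-\delta+o(1)}$. The excess cost is at most $(2\delta+o(1))K\lambda$, and we let $\delta\to0$ slowly.

The first two special cases follow from $2|F|\lambda/\Delta\le\Phi(F)\le2|F|\lambda$ and the bound of $2\lambda$ per added function. □

### C. Allocation Probability Below Threshold

When few functions are covered, an uncoded protocol has to broadcast an input of almost every function. For $q\le p^{-2}$, coding cannot reduce the resulting cost to first order. Call $Z$ a *vertex cover* if it meets every $e_k$.

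**Theorem 2.** *Assume (2), $n=o(K\ln K)$ and $q\le p^{-2}$.*

*(a) If $np^2\to\infty$, the optimal cost is $(1+o(1))\min_Z C([K],Z)$.*

*(b) If $np^2\to0$, the optimal cost is $(1+o(1))\min_{Z\text{ a vertex cover}}C([K],Z)$.*

*Proof.* Both minima are at least $m\lambda$, so errors of $o(K\lambda)$ are negligible. The upper bounds are Lemma 1(c) and 1(a). The lower bound in (a) is part of Theorem 1.

For (b), any $Z\supseteq Z_0$ meets $e_k$ unless $k\notin F$ or some node covers $k$. The expected number of such functions is at most $(5\beta+o(1))K+Knp^2$. Add one input of each to $Z$, and replace $F$ by $[K]$. This produces a vertex cover and raises $C$ by at most $5\lambda$ per such function. Apply Lemma 4(ii) and let $\beta\to0$. □

In case (b), the condition $q\le p^{-2}$ includes all $q\le n$.

## IV. COMPARISON WITH FIXED FUNCTION ASSIGNMENT

Following [1], a *fixed assignment* gives each function its own set of $\Theta(1)$ nodes, chosen independently of the data and the placement. Only these nodes may claim it. All nodes may still transmit.

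**Theorem 3.** *Assume (2) and $n=o(K\ln K)$. With a fixed assignment, cost $(1+o(1))m(\lambda+\ell)$ is achievable, and it is optimal if $q\le p^{-2}$. If $\ell/\lambda\to\infty$, every reliable protocol has cost $\omega(K\lambda)$.*

*Proof.* For the upper bound, broadcast all messages as in Lemma 1.

For the lower bounds, a message lies outside $Z_0$ only if it is an input of a function outside $F$, or is held by a node designated for a function that uses it. Hence $\mathbb E|Z_0|\ge m-(10\beta+o(1))K-O(pK)$. Apply Lemma 4(ii) with $\beta\to0$, and Lemma 4(iii) with a small fixed $\beta$. □

### A. The Benefit That Remains

Under (2), and for $n=o(K\ln K)$, the results give the following picture.

1) *Short, reused messages.* If $q\le1/p$ and all $d_j\ge2$, flexible and fixed assignments both cost $(1+o(1))m\log(q/p)$. This holds on both sides of the threshold, so neither the percolation nor the benefit of flexibility survives to first order.

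2) *Any message length.* The ratio of fixed to flexible cost is at most $(1+o(1))(1+\ell/\lambda)$. Disjoint input pairs attain this ratio when $np^2\to\infty$ and $q\le p^{-2}$.

3) *Long messages.* When $np^2/\ln K\to\infty$, the ratio tends to infinity if and only if $\log q/\log(1/p)\to\infty$.

We have not determined the optimal cost for constant $p$ or bounded $q$. In general, it also remains open for $np^2=\Theta(1)$, and below the threshold when $q>p^{-2}$.

## V. RELATED WORK

The model and the threshold come from [1], whose converse concerns linear codes and builds on the minrank bound of [3]. Our converse allows nonlinear interactive protocols and gives the leading constant. It relies on the placement being private, and does not imply a nonlinear bound for a public placement. For public placements and assignments, Li et al. [4] proved a converse in terms of how many nodes hold and want each message, which was developed further in [5]. Part C of Appendix A is an approximate, interactive version of their induction.

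The closest work on private inputs is in multiparty communication complexity. With $n$ players and $m$ coordinates, coordinate-wise OR [6] and set disjointness [7] need $\Omega(m\log n)$ broadcast bits. The principle that locating a holder of an item costs logarithmically many bits comes from these papers, as does the first phase of Lemma 1. Task allocation with private sets of feasible tasks was studied in [8]. These works concern orders of magnitude, and their items carry no data that could be coded or used as side information. Blind index coding [9] has a single sender that does not know the receivers' side information, and its demands are fixed. We are not aware of an earlier determination of the joint cost of assignment and shuffling.

Our coupling proceeds coordinate by coordinate, in the manner of Marton [10]. The idea that a denser random set can absorb all but a small fragment of a structured set is familiar from work on sunflowers [11].

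## REFERENCES

[1] L. Song, S. R. Srinivasavaradhan, and C. Fragouli, "The benefit of being flexible in distributed computation," arXiv:1705.08464, 2017.

[2] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[3] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," arXiv:1607.04842, 2016.

[4] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," arXiv:1604.07086, 2016.

[5] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459, 2020.

[6] J. M. Phillips, E. Verbin, and Q. Zhang, "Lower bounds for number-in-hand multiparty communication complexity, made easy," in *SODA*, 2012.

[7] M. Braverman and R. Oshman, "On information complexity in the broadcast model," in *PODC*, 2015.

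[8] A. Drucker, F. Kuhn, and R. Oshman, "The communication complexity of distributed task allocation," in *PODC*, 2012.

[9] D. T. H. Kao, M. A. Maddah-Ali, and A. S. Avestimehr, "Blind index coding," arXiv:1504.06018, 2015.

[10] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, vol. 24, no. 2, 1996.

[11] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, no. 3, 2021.

# APPENDIX A
## PROOF OF LEMMA 4

We may assume that $B\le cK\lambda$ for a constant $c$. For (i) and (ii), the claimed bounds are at most $6K\lambda$. For (iii), we make this assumption along a subsequence and derive a contradiction.

Fix $0<\epsilon<1$ and an integer $R\ge2$, and take $K$ so large that $p\le\epsilon/2$. Constants in $O(\cdot)$ may depend on $c,\beta,\epsilon,R,\Delta$, but not on $n,p,q$. Note that $O(K)=o(K\lambda)$.

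Let $D=H(\Pi\mid b)$. Transcripts are prefix-free, so

$$B\ge H(\Pi)=D+I(b;\Pi).\tag{3}$$

### A. Exposed Messages

Let $\Theta$ consist of $b$, $\Pi$, $F$, $\iota$ and the sets $e_k\cap S_{\iota(k)}$ for $k\in F$. By Lemma 3, $H(\Theta\mid b)\le D+O(K)$. Define

$$\sigma_{ij}=\Pr\{j\in S_i\mid\Theta,\ S_i\cap[j-1]\},\qquad T_i=\{j\in S_i:\sigma_{ij}>\epsilon\}.$$

We call the messages in $T_i$ *exposed* at node $i$. Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its binary version, both in bits. The sets $S_i$ are independent of each other and of $b$, so

$$\sum_{i,j}\mathbb E\,\mathrm{kl}(\sigma_{ij},p)=\sum_iI(S_i;\Theta)\le I(S_1,\dots,S_n;\Theta)\le D+O(K).\tag{4}$$

For $\sigma>\epsilon$, we have $\mathrm{kl}(\sigma,p)\ge\sigma\lambda-1\ge\sigma(\lambda-1/\epsilon)$. Since $D\le cK\lambda$, (4) gives

$$\lambda\,\mathbb E\sum_i|T_i|\le D+O(K).\tag{5}$$

We also need a quadratic estimate. Put $\phi(x,y)=x\ln(x/y)-x+y$. Then $0\le\phi(x,y)\le(x-y)^2/y$ and

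$$\mathrm{kl}(x,y)\ln2=\phi(x,y)+\phi(1-x,1-y).$$

By Taylor's formula, for $\sigma\in[0,1]$,

$$\phi(\sigma,p)=(\sigma-p)^2\int_0^1\frac{(1-u)\,du}{p+u(\sigma-p)}\ge(\sigma-p)^2\big(\ln(1/p)-1\big),$$

because the integral is smallest at $\sigma=1$. With (4), this yields

$$\sum_{i,j}\mathbb E(\sigma_{ij}-p)^2=O(K).\tag{6}$$

Next, partition the nodes into $R$ groups, and let $g(i)$ be the group of node $i$. A *collision* is a triple $(j,k,i)$ such that

- $k\in F$, $j\in e_k$, $i\ne\iota(k)$ and $g(i)=g(\iota(k))$; and
- either $j\in T_i$, or $i=\iota(k')$ for some $k'\in F$ with $j\in e_{k'}$.

If the groups of the nodes are chosen uniformly and independently, the expected number of collisions is, for large $K$, at most

$$\frac{\Delta}{R}\Big(\mathbb E\sum_i|T_i|+2K\Big)\le\frac{\Delta(c+3)K}{R}.\tag{7}$$

Fix a partition that satisfies this bound. Let $F_g=\{k\in F:g(\iota(k))=g\}$, and let $M_g=\bigcup_{k\in F_g}e_k$ be the set of messages that group $g$ outputs.

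### B. Reduction to a Public Placement

Given $\Theta$, we construct a new placement $\tilde S$ together with sets $W,E_1,\dots,E_R\subseteq[m]$. For $j=1,\dots,m$ in turn, evaluate each $\sigma_{ij}$ at $(\Theta,\tilde S_i\cap[j-1])$, and do the following with independent coins.

1. Put $j$ in $W$ with probability $\epsilon$.
2. For each $i$ with $\sigma_{ij}>\epsilon$, put $j$ in $\tilde S_i$ with probability $\sigma_{ij}$. Whenever this happens, put $j$ in $E_{g(i)}$.
3. For each other $i$, put $j$ in $\tilde S_i$ with probability $a_{g(i)j}\sigma_{ij}$, where

$$a_{gj}=\begin{cases}1,&j\in E_g,\\ 1/\epsilon,&j\in W\setminus E_g,\\ 0,&\text{otherwise.}\end{cases}$$

Given $\Theta$, the earlier coordinates and the outcome of step 2, we have $\mathbb Ea_{gj}=1$ and $\mathbb Ea_{gj}^2\le1/\epsilon$. So, given $\Theta$ and the earlier coordinates, $j$ enters $\tilde S_i$ with probability $\sigma_{ij}$. By induction,

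$$(\Theta,\tilde S_i)\text{ has the same law as }(\Theta,S_i),\text{ for each }i.\tag{8}$$

We make no such claim about the joint law over the nodes.

Define $\tilde T_i$ from $(\Theta,\tilde S_i)$ as $T_i$ was defined from $(\Theta,S_i)$, so that $E_g=\bigcup_{g(i)=g}\tilde T_i$. Each term counted in (5) and (7) involves only $\Theta$ and one node's set. By (8), both bounds remain valid for $\tilde T_i$.

Let $L_g=W\cup E_g$ and $\Omega=(W,(E_g)_g,(F_g)_g)$. Then

$$H(\Omega)\le(R+1)m+RK=O(K).$$

We now show that, given $\Omega$, group $g$ behaves almost as if it held only $b_{L_g}$. Let $\Pi_t$ be the $t$-th bit, and $g_t$ the group of its speaker, which is determined by $\Pi_{<t}$. After the protocol ends, pad $\Pi$ with blanks and set $g_t=1$.

**Lemma 5.** *In this construction,*

$$\sum_tI(b;\Pi_t\mid\Pi_{<t},\Omega,b_{L_{g_t}})=O(K),\tag{9}$$

$$H(b_{M_g}\mid\Pi,\Omega,b_{L_g})=O(K)\quad\text{for every }g.\tag{10}$$

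*Proof.* Let $Q_\Omega$ be the law of a placement in which node $i$ holds $j$ with probability $a_{g(i)j}p$, independently for all $i,j$. Under $Q_\Omega$, nodes in group $g$ hold only messages in $L_g$.

Write $P$ for the law of our construction. The logarithm of $P(\tilde S\mid\Theta,W)/Q_\Omega(\tilde S)$ is a sum with one term for each $(i,j)$. We bound the conditional mean of each term, writing $\sigma=\sigma_{ij}$ and $a=a_{g(i)j}$.

In step 2, if $j\in\tilde S_i$, then $a=1$ and the ratio is $\sigma/p$. Otherwise the ratio is at most $2(1-\sigma)/(1-p)$, since $ap\le1/2$. As $\sigma-p\ge\epsilon/2$, the mean is at most

$$\mathrm{kl}(\sigma,p)+1\le\mathrm{kl}(\sigma,p)+4(\sigma-p)^2/\epsilon^2.$$

In step 3, the mean given $a$ is

$$\mathrm{kl}(a\sigma,ap)=\frac{a\phi(\sigma,p)+\phi(1-a\sigma,1-ap)}{\ln2}\le a\,\mathrm{kl}(\sigma,p)+3a^2(\sigma-p)^2.$$

Its average over $a$ is at most $\mathrm{kl}(\sigma,p)+3(\sigma-p)^2/\epsilon$.

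By (4) and (6), the sum of all terms has mean at most $D+O(K)$. The variable $\Omega$ contains $W$ and is a function of $(\Theta,W,\tilde S)$. Conditioning on it therefore adds at most $H(\Omega)$, and

$$\mathbb E\,\mathrm{KL}\big(P_{\tilde S\mid\Theta,\Omega}\,\|\,Q_\Omega\big)\le D+O(K).\tag{11}$$

Let $\mathcal A$ be the set of placements on which, with data $b$,

- the transcript is $\Pi$;
- node $\iota(k)$ claims $k$ for each $k\in F$; and
- no node gives a wrong output for a function in $F$.

This is a product set determined by $\Theta$. It contains the original placement, because $F$ is empty on failure. Applying (8) to each factor shows that it contains $\tilde S$ with probability one. Hence (11) implies

$$\mathbb E\log\frac1{Q_\Omega(\mathcal A)}\le D+O(K).$$

Let $Q(\cdot\mid b,\Omega)$ be the law of the transcript when the protocol runs on $b$ and a placement drawn from $Q_\Omega$. Write $Q_\Omega(\mathcal A)=\rho\,Q(\Pi\mid b,\Omega)$, where $\rho\le1$. Subtracting $H(\Pi\mid b,\Omega)\ge D-H(\Omega)$ from the last inequality gives

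$$\mathbb E\,\mathrm{KL}\big(P_{\Pi\mid b,\Omega}\,\|\,Q(\cdot\mid b,\Omega)\big)+\mathbb E\log\frac1\rho=O(K).\tag{12}$$

Both terms are nonnegative.

Under $Q_\Omega$ the nodes' sets are independent, and by the rectangle property they stay independent given a transcript prefix. The conditional law of the inputs of group $g$ thus depends only on the prefix, $\Omega$ and $b_{L_g}$. In particular, the law of the next bit under $Q$ depends only on $(\Pi_{<t},\Omega,b_{L_{g_t}})$. Expand the first term of (12) by the chain rule. Its $t$-th summand is at least the $t$-th summand of (9), which proves (9).

For (10), use $(\Pi,\Omega,b_{L_g})$ to sample the inputs of group $g$ from their conditional law under $Q$. Read a guess for $b_{M_g}$ from the resulting outputs for the functions in $F_g$, guessing arbitrarily if these are missing or inconsistent. This rule gives the true value probability at least $\rho$. Entropy is at most cross-entropy, so the left side of (10) is at most $\mathbb E\log(1/\rho)$. □

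### C. Data Exchange Between the Groups

Let $N_j=|\{g:j\in L_g\}|$ count the groups that hold $j$, and let $w_j=|\{g:j\in M_g\setminus L_g\}|$ count those that want it. Put

$$\theta_j=\frac{w_j}{N_j+w_j-1}\ \text{ if }N_j,w_j\ge1,\qquad\theta_j=0\ \text{ otherwise.}$$

We use two facts. First, $H(b\mid\Omega)\ge m\ell-H(\Omega)$. So for sets $V,V'$ determined by $\Omega$, the chain rule gives

$$H(b_{V'}\mid\Omega,b_V)\ge\ell\,\mathbb E|V'\setminus V|-O(K).\tag{13}$$

Second, for each value of the prefix $\Pi_{<t}$, the quantity $I(b;\Pi_t\mid\Pi_{<t},\Omega,b_V)$ cannot increase when $V$ grows.

Call $j$ an *orphan* if $N_j=0$ and $w_j\ge1$. For $V=\bigcup_gL_g$, the second fact and (9) give $I(b;\Pi\mid\Omega,b_V)=O(K)$. Combining this with (10), and with (13) for $V'=\bigcup_gM_g$, shows that the expected number of orphans is $O(K/\ell)=o(K)$.

For $A\subseteq[R]$, let $V_A=\bigcup_{g\in A}(L_g\cup M_g)$ and $f(A)=I(b;\Pi\mid\Omega,b_{V_A})$. Following [4], we prove by induction on $s=R-|A|$ that

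$$f(A)\ge\ell\,\mathbb E\sum_{j\notin V_A}\theta_j-O(K).\tag{14}$$

If $s\le1$, the sum vanishes, since $N_j+w_j\le s$ for $j\notin V_A$.

Let $s\ge2$, and put $f_g=I(b;\Pi\mid\Omega,b_{V_A\cup L_g})$ for $g\notin A$. Expand each $f_g$ over the bits of $\Pi$. For every prefix, at least one of the $s$ sets $V_A\cup L_g$ contains $L_{g_t}$. Bound that term by the corresponding term of (9), and the other $s-1$ terms by the corresponding term of $f(A)$. This gives

$$\sum_{g\notin A}f_g\le(s-1)f(A)+O(K).$$

On the other hand, the chain rule, (10) and (13) give

$$f_g\ge\ell\,\mathbb E|M_g\setminus(V_A\cup L_g)|+f(A\cup\{g\})-O(K).$$

Sum over $g\notin A$ and apply the induction hypothesis. A message $j\notin V_A$ with $\theta_j>0$ contributes $\ell$ times

$$w_j+(s-N_j-w_j)\theta_j=(s-1)\theta_j.$$

Dividing by $s-1$ proves (14). Taking $A=\emptyset$, we obtain

$$I(b;\Pi)\ge I(b;\Pi\mid\Omega)-H(\Omega)\ge\ell\,\mathbb E\sum_j\theta_j-O(K).\tag{15}$$

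### D. Adding the Two Costs

Call $j$ *bad* if it lies in $W$, is an orphan, or occurs in a collision defined with the sets $\tilde T_i$. Otherwise call it *good*. The expected number of bad messages is at most

$$\big(2\epsilon+\Delta(c+3)/R+o(1)\big)K.\tag{16}$$

A good message $j$ has the following properties.

- $N_j\le|\{i:j\in\tilde T_i\}|$, because $j\notin W$.
- $N_j+w_j\ge d_j(F)$, because the nodes assigned to its functions lie in distinct groups.
- $N_j\ge1$ if $d_j(F)\ge1$, because $j$ is not an orphan.
- $w_j\ge1$ if $j\in Z_0$. Indeed, $\Theta$ records that $j\in e_k\setminus S_{\iota(k)}$ for some $k\in F$, so $j\notin\tilde S_{\iota(k)}$ by (8). Nor is $j$ exposed at another node of that group, since this would be a collision.

Combining (3), (5), (15) and the first property gives

$$B\ge\mathbb E\sum_{j\text{ good}}(\lambda N_j+\ell\theta_j)-O(K).\tag{17}$$

Let $j$ be good and write $d=d_j(F)$. If $N_j\ge d$, its term in (17) is at least $d\lambda$. Otherwise $1\le N_j<d$. Since $\theta_j$ is nondecreasing in $w_j$, and $w_j\ge d-N_j$, its term is at least

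$$\lambda N_j+\ell\,\frac{d-N_j}{d-1}.$$

This expression is affine in $N_j$. It equals $\lambda+\ell$ at $N_j=1$ and $d\lambda$ at $N_j=d$. So in both cases the term is at least $\min\{d\lambda,\lambda+\ell\}$.

If also $j\in Z_0$, then $\theta_j\ge1/N_j$. When $\ell\le2\lambda$, the term is then at least

$$\lambda N_j+\frac{\ell}{N_j}=\lambda+\ell+(N_j-1)\Big(\lambda-\frac{\ell}{N_j}\Big)\ge\lambda+\ell.$$

These are exactly the contributions of $j$ to the bounds in (i) and (ii). A bad message contributes at most $\max\{\Delta,3\}\lambda$ to those bounds. By (16), letting $K\to\infty$, and then $\epsilon\to0$ and $R\to\infty$, proves (i) and (ii).

For (iii), choose $\epsilon$ and $R$ so that (16) is at most $\mathbb E|Z_0|/2$ for large $K$. Each good $j\in Z_0$ contributes at least $\lambda N_j+\ell/N_j\ge2\sqrt{\lambda\ell}$ to (17). Thus $B=\Omega(K\sqrt{\lambda\ell})$, which contradicts $B\le cK\lambda$. □
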